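# A Short Proof of Bounded Relative Error for the Full-Information Estimator in Gaussian Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Nagaraj, Xu, Pasupathy and Ghosh (2016), which gives the second moment, bias and relative error of an importance sampling estimator for Gaussian expectations over a receding set. Our proof rests on one observation: after normalization, the estimator is a fixed random variable times a factor that increases to one. The theorem then follows from one monotone limit and one dominated limit, with no expansion lemma and no estimate of the bias. As printed, the assertions about bias and relative error are false, because the original proof uses two localization properties that its hypotheses do not imply. We give counterexamples, state these properties explicitly, and prove all three assertions with their original constants. The proof covers every instance in which the two original steps are valid. We also give geometric criteria for the added conditions and, for costs with nonnegative terms, a converse.

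## 1 INTRODUCTION

We study the Monte Carlo estimation of

$$\alpha := \mathbb E\big[h(\mathbf Z)\,\mathbb I\{\mathbf Z\in\mathcal S_z\}\big], \tag{1}$$

where $\mathbf Z$ is a standard Gaussian vector in $\mathbb R^d$, $h$ is a polynomial, and $\mathcal S_z$ is a fixed set translated a distance $z$ along the first axis. The aim is to keep the relative error bounded as $z\to\infty$.

Nagaraj et al. (2016), henceforth NXPG, propose a "full-information" estimator $\hat\alpha_{\mathcal O}$ for this problem. It draws the first coordinate from a shifted exponential law and replaces the integral over the other coordinates by a local power-law approximation. Their main result (NXPG, Theorem 3) identifies the second moment of $\hat\alpha_{\mathcal O}$, asserts that its relative bias vanishes, and computes the limit of its relative mean squared error.

### 1.1 Earlier Arguments

The proof in NXPG has four parts:

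1. An expansion lemma for a class of tail integrals.
2. The decay rate of $\alpha$, deduced from the lemma.
3. A separate asymptotic evaluation of the second moment.
4. An $\epsilon$–$\delta$ bound on the bias, which is split into a near part, a far part and a lower-order part, with further appeals to the lemma.

We know of no later proof of this theorem.

The idea that a proposal matched to the tail can give bounded relative error appears in McLeish (2010). Li et al. (2026) and Wang et al. (2026) analyze unbiased samplers, exponential in the normal direction, for probabilities of sets with smooth boundary. Their results concern other estimators, but their calculations are the closest to ours. Li et al. (2026, Section 2.2.3) factor the sharp asymptotic out of their estimator. Wang et al. (2026, Section 2.2) note that a rescaled draw has a law free of the rarity parameter, so that a residual Gaussian factor tends to one. We use both devices. The substitution $u=z(x-z)$, followed by a passage to the limit, is the classical route to the leading term in Watson's lemma (Olver 1974, Chapter 3), and NXPG use it as well.

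### 1.2 Summary and Main Idea

We apply this substitution to the random draw itself. For an explicit number $a=a(z)$, it gives the exact identity

$$\hat\alpha_{\mathcal O}=a\,Y e^{-U^2/(2z^2)},$$

where the law of $(U,Y)$ does not depend on $z$ and $Y$ is a ratio of two probability densities. Monotone convergence gives all moments at once. In particular $\mathbb E[\hat\alpha_{\mathcal O}]\sim a$, since a likelihood ratio has mean one.

Thus there is no bias to estimate, and it only remains to show that $\alpha\sim a$. One application of dominated convergence does this for all terms of $h$. No truncation is needed, because Gaussian integrals over cross-sections are uniformly bounded.

The statement needs a correction, whichever proof is used. In deriving the rate of $\alpha$, NXPG drop the Gaussian weight on the cross-sections and the lower powers of the first coordinate in $h$. Each step can fail under their hypotheses, even for convex sets, and the theorem can fail with it. Assumption 3 below supplies what these steps need. It holds automatically, for example, for the probability of a closed convex set that touches its supporting hyperplane only at the dominating point.

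### 1.3 Organization

Section 2 fixes notation. Section 3 contains the assumptions and the entire proof. Section 4 examines the added assumption, with proofs in the Appendix. Nothing in Section 3 depends on Section 4.

## 2 NOTATION AND DEFINITIONS

Points of $\mathbb R^d$ are written $(x,\mathbf y)\in\mathbb R\times\mathbb R^{d-1}$. For a fixed Borel set $\mathcal S\subset\mathbb R^d$, the translates and cross-sections are

$$\mathcal S_z:=\mathcal S+(z,\mathbf 0),\qquad \mathcal S(t):=\{\mathbf y:(t,\mathbf y)\in\mathcal S\}.$$

The rarity parameter $z\ge1$ is the $z_1^*$ of NXPG. Limits in $z$ are taken as $z\to\infty$, and limits in $t$ as $t\downarrow0$. We write $A\sim B$ when $A/B\to1$. The letter $C$ denotes a finite constant independent of $z$, $t$ and all integration variables, and $\phi$ is the univariate standard Gaussian density.

**Definition 1** (Bounded Relative Error). An estimator $\hat\alpha$ has bounded relative error if $\limsup_{z\to\infty}\alpha^{-2}\,\mathbb E[(\hat\alpha-\alpha)^2]<\infty$.

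## 3 THE TRANSLATED GAUSSIAN CONTEXT

### 3.1 Assumptions

The first two assumptions are the hypotheses of NXPG.

**Assumption 1.** The set $\mathcal S$ contains the origin and lies in $[0,\infty)\times\mathbb R^{d-1}$.

Equivalently, $(z,\mathbf 0)$ is the unique point of $\mathcal S_z$ nearest the origin, called the dominating point, and the hyperplane $x=z$ supports $\mathcal S_z$ there. This is the content of Assumptions 1 and 2 of NXPG in their translation regime.

**Assumption 2.** The cost is $h(x,\mathbf y)=\sum_{i=0}^p x^iq_i(\mathbf y)$ with polynomials $q_i$. The integral

$$v(t):=\int_{\mathcal S(t)}q_p(\mathbf y)\,d\mathbf y$$

exists for small $t>0$, and $v(t)\sim\eta t^s$ for some $\eta,s\in(0,\infty)$.

This is Assumption 3 of NXPG, except that we allow a term $i=0$ and do not require the $q_i$ to be monomials. To state the added assumption, put

$$w_i(t):=\int_{\mathcal S(t)}q_i(\mathbf y)\,e^{-\|\mathbf y\|^2/2}\,d\mathbf y,\qquad k_i:=s-p+i. \tag{2}$$

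Each $w_i$ is bounded, since $|q_i(\mathbf y)|e^{-\|\mathbf y\|^2/2}$ is integrable over $\mathbb R^{d-1}$.

**Assumption 3.** (a) $w_p(t)\sim v(t)$. (b) $w_i(t)=o(t^{k_i})$ for every $i<p$.

Part (a) is asserted without proof just after equation (10) of NXPG. Part (b) justifies the deletion of lower-order terms in their equation (9). It is automatic when $k_i<0$ or $q_i=0$.

### 3.2 The Full-Information Estimator $\hat\alpha_{\mathcal O}$

Fix $\theta\in(0,2)$, and let $W$ have density $f(x)=\theta z\,e^{-\theta z(x-z)}\,\mathbb I\{x\ge z\}$. The estimator, as defined in equation (7) of NXPG, is

$$\hat\alpha_{\mathcal O}:=(2\pi)^{-(d-1)/2}\,\frac{\phi(W)}{f(W)}\,\eta\,z^p\,(W-z)^s. \tag{3}$$

Its behavior is described by the two quantities

$$a:=(2\pi)^{-d/2}\,\eta\,\Gamma(s+1)\,z^{p-1-s}e^{-z^2/2},\qquad m:=\frac{\Gamma(2s+1)}{\theta\,(2-\theta)^{2s+1}\,\Gamma(s+1)^2}. \tag{4}$$

We begin with the rate of $\alpha$.

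**Theorem 1.** *Under Assumptions 1–3, $\alpha\sim a$.*

*Proof.* By Assumptions 2 and 3, $t^{-k_i}w_i(t)\to\eta_i$, where $\eta_p=\eta$ and $\eta_i=0$ for $i<p$. In (1), integrate over $\mathbf y$ first and put $x=z+u/z$. This gives

$$\eta\,\Gamma(s+1)\,\frac{\alpha}{a}=\sum_{i=0}^p\int_0^\infty K_i(u)\,z^{k_i}w_i(u/z)\,e^{-u}\,du,\qquad K_i(u):=\Big(1+\frac u{z^2}\Big)^ie^{-u^2/(2z^2)}. \tag{5}$$

Here $K_i(u)\to1$ for each $u$, and $0\le K_i(u)\le\sup_{t\ge0}(1+t)^ie^{-t^2/2}<\infty$ because $z\ge1$.

Since $w_i$ is bounded, a term with $k_i<0$ is $O(z^{k_i})$ and tends to zero. If $k_i\ge0$, then $t^{-k_i}w_i(t)$ is bounded on all of $(0,\infty)$: near zero because it converges, and elsewhere because $w_i$ is bounded. The integrand is therefore at most $Cu^{k_i}e^{-u}$ in absolute value, and it tends to $\eta_iu^{k_i}e^{-u}$. By dominated convergence,

$$\frac\alpha a\;\longrightarrow\;\rho:=\sum_{i:\,k_i\ge0}\frac{\eta_i\,\Gamma(k_i+1)}{\eta\,\Gamma(s+1)}. \tag{6}$$

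Only $i=p$ contributes, so $\rho=1$. $\square$

The main theorem follows. The labels L.1–L.3 are those of NXPG.

**Theorem 2.** *Under Assumptions 1–3, for every $\theta\in(0,2)$:*

- **L.1.** $\;\mathbb E[\hat\alpha_{\mathcal O}^2]\sim m\,a^2=(2\pi)^{-d}\,\theta^{-1}(2-\theta)^{-2s-1}\,\Gamma(2s+1)\,\eta^2z^{2p-2s-2}e^{-z^2}$;
- **L.2.** $\;\mathbb E[\hat\alpha_{\mathcal O}-\alpha]=o(\alpha)$;
- **L.3.** $\;\alpha^{-2}\,\mathbb E[(\hat\alpha_{\mathcal O}-\alpha)^2]\to m-1$.

*In particular, $\hat\alpha_{\mathcal O}$ has bounded relative error. Under Assumptions 1 and 2 alone, L.1 still holds, L.2 is equivalent to $\alpha\sim a$, and L.2 implies L.3.*

*Proof.* The variable $U:=z(W-z)$ has density $\theta e^{-\theta u}$ on $(0,\infty)$ for every $z$, so we may use the same $U$ for all $z$. Substituting $W=z+U/z$ in (3) gives

$$\frac{\hat\alpha_{\mathcal O}}{a}=Y\,e^{-U^2/(2z^2)},\qquad Y:=\frac{U^se^{-U}/\Gamma(s+1)}{\theta e^{-\theta U}}. \tag{7}$$

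Thus $\hat\alpha_{\mathcal O}/a$ is nonnegative and increases to $Y$. The numerator of $Y$ is a gamma density and the denominator is the density of $U$. By monotone convergence,

$$\frac{\mathbb E[\hat\alpha_{\mathcal O}]}{a}\uparrow\mathbb E[Y]=1,\qquad \frac{\mathbb E[\hat\alpha_{\mathcal O}^2]}{a^2}\uparrow\mathbb E[Y^2]=\int_0^\infty\frac{u^{2s}e^{-(2-\theta)u}}{\theta\,\Gamma(s+1)^2}\,du=m. \tag{8}$$

The second limit is L.1. The first shows that L.2 is equivalent to $\alpha\sim a$. In that case, expanding the square shows that the left side of L.3 tends to $m-2+1=m-1$. Finally, under Assumption 3, $\alpha\sim a$ by Theorem 1. $\square$

**Remark 1.** No case is lost relative to the original argument. Grant its two steps exactly as they are asserted: Assumption 3(a) holds, and $\alpha$ is asymptotic to the contribution of the leading term $x^pq_p$. Theorem 1 applies to that term alone, for which Assumption 3(b) is trivial. Hence $\alpha\sim a$, and Theorem 2 gives L.1–L.3.

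**Remark 2.** By (7), the limit $m-1$ is the chi-square divergence of the Gamma$(s+1,1)$ law from the exponential law with rate $\theta$. Differentiating $\log m$ recovers the optimal choice $\theta=1/(s+1)$ of NXPG. For $\theta\ge2$ the integral in (8) is infinite, so the same proof shows that the relative error diverges when $\alpha\sim a$.

## 4 THE SCOPE OF ASSUMPTION 3

In this section we show that neither part of Assumption 3 can be omitted, give criteria for checking it, and prove a converse.

### 4.1 Three Counterexamples

The derivation of (6) is valid whenever the limits $\eta_i=\lim t^{-k_i}w_i(t)$ exist and are finite, whatever their values. By Theorem 2, L.2 then holds exactly when $\rho=1$. Each example below satisfies all the hypotheses stated in NXPG.

**Example 1** (Part (a) fails). Let $d=3$, $h=x$, and $\mathcal S=\{(t,\mathbf y):|y_1|\le t,\ |y_2|\le1\}$, a convex polyhedron. Then $p=1$, $v(t)=4t$, and $w_1(t)\sim4t\int_0^1e^{-y^2/2}dy$. Hence

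$$\rho=\int_0^1e^{-y^2/2}\,dy<1,$$

and L.2 fails. So does L.3: by (8) its left side tends to $m\rho^{-2}-2\rho^{-1}+1$, which exceeds $m-1$ because $m\ge1$ and $\rho<1$.

**Example 2** (Part (b) fails). Let $d=2$, $h=x+x^2y^2$, and $\mathcal S=\{(t,y):t\ge y^2\}$. Then $p=2$ and $w_2(t)\sim v(t)=\frac23t^{3/2}$, while $k_1=\frac12$ and $w_1(t)\sim2t^{1/2}$. Hence

$$\rho=1+\frac{2\,\Gamma(3/2)}{\frac23\,\Gamma(5/2)}=3.$$

The mean of the estimator is asymptotically one third of $\alpha$.

**Example 3** (Unbounded relative error). Let $d=2$, $h=x$, and

$$\mathcal S=\{(0,0)\}\cup\{(t,y):t>0,\ 1/t\le y\le1/t+t\}.$$

Then $v(t)=t$, but $0<w_1(t)\le te^{-1/(2t^2)}$. Hence $\rho=0$ and $\mathbb E[\hat\alpha_{\mathcal O}]/\alpha\to\infty$.

### 4.2 Checking the Assumption

Let $r(t):=\sup\{\|\mathbf y\|:\mathbf y\in\mathcal S(t)\}$. We say that the cross-sections *shrink* if $r(t)\to0$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

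*(i) The cross-sections shrink if $\mathcal S$ is closed and convex with $\mathcal S(0)=\{\mathbf 0\}$. They also shrink if $\mathcal S=\{(t,\mathbf y):t\ge F(\mathbf y)\}$, where $\inf_{\|\mathbf y\|\ge\epsilon}F(\mathbf y)>0$ for every $\epsilon>0$.*

*(ii) If they shrink and $q_p\ge0$ on $\mathcal S(t)$ for small $t$, then Assumption 3(a) holds.*

*(iii) If they shrink and $q_p(\mathbf 0)\ne0$, then all of Assumption 3 holds, whatever the lower-order terms of $h$.*

Parts (i) and (iii) cover the probabilities of the cone and the paraboloid in Example 2 and Section 5.1 of NXPG. Parts (i) and (ii) cover their Examples 1 and 4. In those two examples the cost is a single monomial, and symmetry together with $\eta>0$ forces its exponents in $\mathbf y$ to be even.

### 4.3 A Converse

Choose $\delta>0$ so that $v$ is defined and bounded on $(0,\delta]$. The quantities that the estimator ignores are the bounded functions

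$$g_p:=(v-w_p)\,\mathbb I_{(0,\delta]},\qquad g_i:=w_i\quad(i<p).$$

Assumption 3 says exactly that $g_i(t)=o(t^{k_i})$ for all $i$. Its averaged form is

$$G_i(t):=\int_0^t|g_i(\tau)|\,d\tau=o(t^{k_i+1}),\qquad i=0,\dots,p. \tag{9}$$

The cost $h$ and its leading term $x^pq_p$ have the same constants $p,\eta,s$ and the same estimator, so the printed theorem makes the same claim about both.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) Condition (9) implies L.1–L.3, both for $h$ and for its leading term.*

*(ii) Conversely, suppose that every $q_i$ is nonnegative on every cross-section, and that L.2 holds both for $h$ and for its leading term. Then (9) holds. If also $\mathcal S(t)$ increases with $t$, as it does for every set $\{t\ge F(\mathbf y)\}$, then Assumption 3 holds.*

For terms of arbitrary sign, cancellation is possible, and we claim no necessary condition beyond the criterion $\alpha\sim a$ of Theorem 2.

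## 5 Appendix

**Proof of Lemma 1.** (i) Suppose that $\mathcal S$ is closed and convex, and that $(t_n,\mathbf y_n)\in\mathcal S$ with $t_n\to0$ and $\|\mathbf y_n\|\ge\epsilon>0$. Since $\mathcal S$ contains the origin, it contains the points $\epsilon(t_n,\mathbf y_n)/\|\mathbf y_n\|$. These accumulate at a point $(0,\mathbf y)\in\mathcal S$ with $\|\mathbf y\|=\epsilon$, contradicting $\mathcal S(0)=\{\mathbf 0\}$. In the second case, $r(t)\le\epsilon$ as soon as $t<\inf_{\|\mathbf y\|\ge\epsilon}F(\mathbf y)$.

(ii) For small $t$ we have $e^{-r(t)^2/2}v(t)\le w_p(t)\le v(t)$.

(iii) For small $t$, the polynomial $q_p$ has constant sign on $\mathcal S(t)$ and satisfies $|q_p|\ge|q_p(\mathbf 0)|/2$ there. The sign is positive because $v(t)>0$, so (ii) applies. Moreover $|q_i|\le Cq_p$ on these cross-sections. For $i<p$ we have $k_i<s$, and so $|w_i(t)|\le Cv(t)=o(t^{k_i})$. $\square$

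**Proof of Theorem 3.** For a bounded measurable function $g$, let

$$J_i(g):=\int_0^\infty K_i(u)\,z^{k_i}g(u/z)\,e^{-u}\,du.$$

The function $w_p+g_p$ is bounded and equals $v$ near zero. The dominated limit in the proof of Theorem 1 therefore gives $J_p(w_p+g_p)\to\eta\,\Gamma(s+1)$. By (5),

$$\eta\,\Gamma(s+1)\Big(\frac\alpha a-1\Big)=\sum_{i<p}J_i(g_i)-J_p(g_p)+o(1). \tag{10}$$

For the leading term alone, (10) holds with the sum omitted. We also have

$$e^{-3/2}z^{k_i+1}G_i(1/z)\;\le\;J_i(|g_i|)\;\le\;C\int_0^\infty z^{k_i+1}G_i(u/z)\,e^{-u}\,du. \tag{11}$$

The lower bound holds because $K_i(u)e^{-u}\ge e^{-3/2}$ for $0\le u\le1$. The upper bound follows from $K_i\le C$ and integration by parts.

(i) If $k_i<0$, then $J_i(|g_i|)=O(z^{k_i})\to0$. If $k_i\ge0$, then (9) and the bound $G_i(t)\le Ct$ show that $t^{-k_i-1}G_i(t)$ is bounded on $(0,\infty)$ and tends to zero as $t\downarrow0$. The right side of (11) then tends to zero by dominated convergence, with majorant $Cu^{k_i+1}e^{-u}$. So (10) gives $\alpha\sim a$ for both costs, and Theorem 2 applies.

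(ii) All the $g_i$ are now nonnegative, and Theorem 2 gives $\alpha\sim a$ for both costs. Applied to the leading term, (10) gives $J_p(g_p)\to0$. Applied to $h$, it then gives $J_i(g_i)\to0$ for each $i<p$. The lower bound in (11), with $z=1/t$, yields (9).

Finally, on $(0,\delta]$ each $g_i(t)$ is the integral of a fixed nonnegative function over $\mathcal S(t)$. If the cross-sections increase, then $g_i$ is nondecreasing there. Hence $g_i(t)\le G_i(2t)/t=o(t^{k_i})$, which is Assumption 3. $\square$
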